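# On the Number of Binary Classifiers Needed for a General Multiclass Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Output code methods solve a multiclass problem by training several binary predictors. For an $n\times k$ loss matrix $\mathbf L$, Ramaswamy et al. (2014) showed that $\operatorname{rank}(\mathbf L)$ binary problems suffice, but the rank can equal $n$ even for very simple losses. In this paper, we determine how many binary classifiers each loss needs, up to a fixed polynomial and logarithmic factors, when the code may be random and each binary problem may depend on the predictions of earlier classifiers. The answer is governed by the *tie dimension* $\tau$, the largest affine dimension of a set of loss vectors that are simultaneously optimal for a fully supported label distribution. We show that $\operatorname{poly}(\tau,\log n)\log k\log(1/\delta)$ classifiers suffice to come within $\eta$ of the Bayes loss with probability $1-\delta$. This bound does not depend on $\eta$, on the rank, or on the sizes of the entries. Conversely, $\Omega(\tau+\log k)$ classifiers are necessary. The tie dimension is the standard lower bound on the dimension of convex calibrated surrogates, so every loss with a low-dimensional convex surrogate has a short code. We also exhibit a loss with $\tau\le2$ for which calibrated deterministic codes and convex surrogates both need $\Omega(n^{1/6})$ outputs.

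**Keywords:** Multiclass learning, output codes, calibration, learning reductions, convex calibration dimension, linear decision trees.

## 1. Introduction

Reduction to binary classification is among the oldest approaches to multiclass learning (Dietterich and Bakiri, 1995; Allwein et al., 2000). Each column of a code matrix turns the labels $\{1,\dots,n\}$ into binary labels. A predictor is trained for each column, and a decoder turns the outputs into one of $k$ predictions. Ramaswamy et al. (2014) studied when this is consistent for a loss matrix $\mathbf L\in\mathbb R_+^{n\times k}$. They introduced probabilistic columns, with entries in $[0,1]$, and showed that $\operatorname{rank}(\mathbf L)$ of them are enough.

This raises a basic question: which property of a loss determines how many binary problems it needs? If a binary problem may depend on earlier predictions, the answer is not the rank. The ordinal loss $|y-t|$ has rank $n$, yet binary search finds a conditional median with $\lceil\log_2n\rceil$ classifiers.

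There is one evident obstruction to a short code. Suppose that $\tau+1$ affinely independent loss vectors are tied at some label distribution. Then there are $\tau$ independent ways to break the tie, and a code has to examine a constant fraction of them. This obstruction is local. It gives no indication of how to find the right region among many, in a simplex whose dimension may be exponentially larger than $\tau$.

In this paper, we show that for random codes it is essentially the only obstruction, apart from the $\log_2k$ bits needed to name a prediction. The proof has two parts. The geometric part shows that if ties are low-dimensional, then one cannot reliably leave a Bayes region by a random perturbation that changes each label's probability only slightly on average and preserves $2\tau$ suitable expectations. The second part combines this fact with a fixed point argument. It produces, for any prior over label distributions, a few binary problems that reveal a definite amount of information about the Bayes prediction.

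### 1.1. Related Work

Earlier general upper bounds depend polynomially on the rank, the number of predictions, or the accuracy. The codes of Ramaswamy et al. (2014) have up to $\operatorname{rank}(\mathbf L)$ columns. Classifiers that depend on earlier predictions appear in the sequential model of Even-Zohar and Roth (2001) and in the filter tree of Beygelzimer et al. (2009). The filter tree evaluates $O(\log k)$ classifiers at test time but trains $k-1$ of them; here we count the classifiers trained. For losses in $[0,1]$, simulating draws of the label by randomized binary search gives accuracy $\eta$ with $O(\eta^{-2}\log k\log n)$ binary problems.

For a fixed instance, our codes are linear decision trees. The point location theorem of Hopkins et al. (2020), applied to differences of loss vectors, gives randomized depth $\widetilde O(\operatorname{rank}(\mathbf L)\log(k/\delta))$. Our bound replaces the rank by a polynomial in $\tau$ and $\log n$, which can be exponentially smaller. This is possible because label distributions are nonnegative. In spirit, the result resembles Nisan's (1991) theorem that block sensitivity, a local quantity, controls decision tree depth.

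Ramaswamy and Agarwal (2016) showed that $\tau$ is a lower bound on the dimension of any convex calibrated surrogate. Finocchiaro et al. (2021) strengthened this bound using flats contained in Bayes regions. Low-dimensional surrogates are known for particular high-rank losses (Ramaswamy et al., 2015) and under restrictions on the distribution (Nueve et al., 2024). To our knowledge, no earlier result turns the tie dimension into a general upper bound.

### 1.2. Our Contributions

Our results are the following:

- Every loss has a random sequential code of length $\operatorname{poly}(\tau,\log n)\log k\log(1/\delta)$, at every positive accuracy (Theorem 3).
- At a sufficiently fine accuracy, every such code has length $\Omega(\tau+\log k)$ (Theorem 4).
- Randomness is essential. There is a loss with $\tau\le2$ for which every calibrated deterministic code, and every convex calibrated surrogate, has size $\Omega(n^{1/6})$ (Theorem 6).

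The upper bound is an existence result. Its exponents and constants are large, and we do not give an efficient algorithm for finding the code.

**Organization.** Section 2 gives definitions and background. Section 3 states the results. Sections 4 and 5 prove the upper bound, and Section 6 lists open questions. The remaining proofs are in the appendices.

## 2. Preliminaries and Background

**Setup.** The labels are $[n]$ and the predictions are $[k]$, with $k\ge2$. The loss matrix $\mathbf L\in\mathbb R_+^{n\times k}$ has columns $\ell_1,\dots,\ell_k$. For $p$ in the probability simplex $\Delta_n$, the regret of $t$ is
$$R(p,t)=\ell_t\cdot p-\min_s\ell_s\cdot p,$$
and $t$ is *optimal* for $p$ if $R(p,t)=0$. We assume that every prediction is the unique optimum for some $p$. This can be arranged by deleting columns, without changing the Bayes error. For a distribution $D$ on $\mathcal X\times[n]$ with conditional label distribution $p(x)$, the excess risk of $h:\mathcal X\to[k]$ is $\mathbf E_xR(p(x),h(x))$.

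A vector is *positive* if all its entries are. Let $\Delta^\circ$ be the set of positive $p\in\Delta_n$ that have a unique optimal prediction, denoted $t(p)$. This set is open and has full measure in $\Delta_n$. We write $\mathbf 1$ for the all-ones vector, and $x\circ x'$ and $x/x'$ for entrywise products and quotients. For $c\in\Delta_n$, let $\|x\|_c=\sum_yc_y|x_y|$.

**Sequential Output Codes.** A *sequential code of length $d$* is a complete binary tree $T$ of depth $d$ with edges marked $\pm1$. Each internal node $v$ carries a column $c_v\in[0,1]^n$, and each leaf carries a prediction.

The code trains $d$ classifiers $f_1,\dots,f_d:\mathcal X\to\{\pm1\}$ in order. At stage $j$, the values $f_1(x),\dots,f_{j-1}(x)$ lead an example $(x,y)$ to a node $v_j(x)$. The example receives label $+1$ with probability $c_{v_j(x)}(y)$, and $f_j$ is learned from these binary examples. The final prediction is read from the leaf reached. If the column depends only on the stage, the columns form a probabilistic code matrix in the sense of Ramaswamy et al. (2014).

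With $a_v=2c_v-\mathbf 1$, the excess 0-1 risk of $f_j$ on its binary problem is
$$\operatorname{reg}_j=\mathbf E_x\big[\big(-f_j(x)\,a_{v_j(x)}\cdot p(x)\big)_+\big].$$
An optimal classifier therefore answers the *query* "is $a_v\cdot p\ge0$?", except that it may break ties arbitrarily. After rescaling, any procedure that makes at most $d$ such queries and returns a prediction is a code of length $d$. Three queries suffice to compare $|a\cdot p|$ with $|a'\cdot p|$.

**Calibration.** A leaf is *compatible* with $p$ if $\sigma a_v\cdot p\ge0$ whenever the path to it leaves a node $v$ by the edge $\sigma$. Let $R_T(p)$ be the largest regret of a compatible leaf. The code is *calibrated* if $R_T\equiv0$. A random code is *$(\eta,\delta)$-calibrated* if
$$\mathbf P_T\big(R_T(p)>\eta\big)\le\delta\qquad\forall p\in\Delta_n .$$
The code is drawn once, before training, and its law does not depend on $D$.

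**Proposition 1** *Fix $T$ and $D$. Along any sequence of classifiers with $\sum_j\operatorname{reg}_j\to0$, the limit superior of the multiclass excess risk is at most $\mathbf E_xR_T(p(x))$. For an $(\eta,\delta)$-calibrated code, the mean of this bound over $T$ is at most $\eta+\delta\max_{y,t}\ell_{yt}$.*

**Proof** Let $m(p)>0$ be the smallest value of $\sum(-\sigma a_v\cdot p)_+$ along a path to an incompatible leaf, or $\infty$ if there is none. For every $\theta>0$, the probability that $x$ reaches an incompatible leaf is at most $\mathbf P_x(m(p(x))\le\theta)+\theta^{-1}\sum_j\operatorname{reg}_j$. So this probability tends to zero. The second claim follows from Fubini's theorem. ■

**Tie Dimension.** Define
$$\tau(\mathbf L)=\max_{p\in\Delta_n\text{ positive}}\ \dim\operatorname{aff}\{\ell_t: t\text{ is optimal for }p\}.$$
Then $1\le\tau\le n-1$. Throughout, $r=\tau+1$.

A *convex calibrated surrogate of dimension $d$* consists of a convex set $\mathcal C\subseteq\mathbb R^d$, convex functions $\psi_1,\dots,\psi_n:\mathcal C\to\mathbb R_+$, and a decoder $\mathcal C\to[k]$. For each $p$, every minimizing sequence of $\sum_yp_y\psi_y$ must eventually be decoded to optimal predictions. The feasible subspace bound of Ramaswamy and Agarwal (2016), applied at positive distributions, states that $d\ge\tau$ for every such surrogate.

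**Two Facts About Norms.** Every finite-dimensional normed space has an *Auerbach basis*. This is a basis of unit vectors in which the coefficients of every vector $g$ are at most $\|g\|$ in absolute value. We also use a weak form of a known sparsification theorem.

**Theorem 2 (Jambulapati et al., 2023)** *Let $N_1,\dots,N_m$ be norms on $\mathbb R^n$ with sum $N$, and let $0<\delta\le1/2$. There are weights $w_i\ge0$, at most $(n/\delta)^{O(1)}$ of them nonzero, with $|\sum_iw_iN_i(x)-N(x)|\le\delta N(x)$ for all $x$.*

## 3. Length of Sequential Codes for General Multiclass Losses

The following is our main result. All implied constants are absolute.

**Theorem 3** *Let $\mathbf L\in\mathbb R_+^{n\times k}$ have tie dimension $\tau$. For every $\eta>0$ and $0<\delta\le1/2$, there is an $(\eta,\delta)$-calibrated random sequential code of length*
$$O\big(\tau^{19}\,\log^{10}n\,\log k\,\log(1/\delta)\big).$$

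The next result applies to every individual loss. It is proved in Appendix A.

**Theorem 4** *For every $\mathbf L$ there is $\eta>0$ such that every $(\eta,1/3)$-calibrated random sequential code has length at least $\max\{\tau/4,\ \log_2k-1\}$.*

Let $\operatorname{len}(\mathbf L)$ be the least $d$ such that $(\eta,1/3)$-calibrated codes of length $d$ exist for all $\eta>0$. The two theorems give the following characterization.

**Corollary 5** *A family of losses has $\operatorname{len}(\mathbf L)\le\operatorname{polylog}(nk)$ if and only if it has $\tau(\mathbf L)\le\operatorname{polylog}(nk)$. Every loss with a convex calibrated surrogate of dimension $d$ has $\operatorname{len}(\mathbf L)\le\operatorname{poly}(d,\log n)\log k$.*

**Example 1** *For the 0-1 loss, all predictions tie at the uniform distribution, so $\tau=n-1$ and $\Omega(n)$ classifiers are needed. Adding an abstain option of cost $1/2$, with $n\ge3$, leaves the rank equal to $n$ but lowers $\tau$ to $1$. The ordinal loss also has rank $n$ and $\tau=1$.*

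One might hope to take $\eta=\delta=0$ in Theorem 3, or to prove it by first constructing a convex surrogate. The following loss rules out both.

**Example 2 (Set-Valued Prediction in a Plane)** *The labels are the $n=m^2$ points of the affine plane over $\mathbb F_m$. A prediction is a point $z$, a line $S$, or abstention $\bot$, with*
$$\ell(y,z)=4\cdot\mathbf 1(y\ne z),\qquad \ell(y,S)=1+9\cdot\mathbf 1(y\notin S),\qquad \ell(y,\bot)=2 .$$
*There are at most $3n$ predictions.*

**Theorem 6** *The loss in Example 2 has $\tau\le2$, and hence $\operatorname{len}(\mathbf L)\le\operatorname{polylog}n$. Every calibrated deterministic sequential code for it has length at least $n^{1/6}/34$. Every convex calibrated surrogate for it has dimension at least $n^{1/6}/34$.*

The proof is in Appendix B.

## 4. Geometry of Bayes Regions

Fix a prediction $t$. Let $H=\{\ell_s-\ell_t:s\in[k]\}$ and
$$Q=\{p\in\mathbb R^n:h\cdot p\ge0\ \ \forall h\in H\}.$$
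Call $h\in H$ *tight* at $p$ if $h\cdot p=0$. We use only the following property:
$$\text{at each positive }p\in Q,\text{ the tight vectors span a space of dimension at most }\tau.\tag{1}$$
It is preserved when coordinates are rescaled by positive factors. Points in this section need not be normalized, and random vectors take finitely many values.

### 4.1. Uniformly Small Perturbations

We first show that after a few expectations are fixed, small entrywise changes cannot leave $Q$.

**Lemma 7** *Suppose $\mathbf 1\in Q$. There is a subspace $W\subseteq\mathbb R^n$ of dimension at most $2\tau$ such that $\mathbf 1+x\in Q$ whenever $x\in W^\perp$ and $\|x\|_\infty\le1/(4r^2)$.*

**Proof** Let $W_1$ be the span of the vectors tight at $\mathbf 1$. Put
$$A=\{-h/(h\cdot\mathbf 1):h\in H,\ h\cdot\mathbf 1>0\},\qquad B=\{x\in W_1^\perp:\|x\|_\infty\le1/2\}.$$
For $x\in W_1^\perp$, we have $\mathbf 1+x\in Q$ exactly when $a\cdot x\le1$ for all $a\in A$. Choose $0\le j\le r$, vectors $a_1,\dots,a_j\in A$ and points $x_1,\dots,x_j\in B$ to maximize
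$$(2r^2)^{-j}|\det G|,\qquad G=(a_i\cdot x_l)_{i,l\le j}.$$
The empty determinant is $1$, so the maximum is positive.

Suppose $j=r$. By maximality and Cramer's rule, all entries of $G^{-1}$ are at most $1/(2r^2)$ in absolute value. For $\xi\in\mathbb R^r$, let $x(\xi)=\sum_l(G^{-1}\xi)_lx_l$, so that $a_i\cdot x(\xi)=\xi_i$. The polyhedron $\{\xi:\mathbf 1+x(\xi)\in Q\}$ contains $0$ and lies in $\{\xi:\xi_i\le1\ \forall i\}$. Hence $\sum_i\xi_i$ is maximized at a vertex $\xi^*$, and the maximum is nonnegative. This gives $\|\xi^*\|_1\le2r$, so $\|G^{-1}\xi^*\|_1\le1$ and $x(\xi^*)\in B$. Thus $\mathbf 1+x(\xi^*)$ is a positive point of $Q$. Since $\xi^*$ is a vertex, this point has $r$ independent tight vectors, contradicting (1).

So $j\le\tau$. Let $W=W_1+\operatorname{span}(a_1,\dots,a_j)$. Appending any $a\in A$ and $x\in B\cap W^\perp$ multiplies the determinant by $a\cdot x$. Maximality gives $|a\cdot x|\le2r^2$, and the claim follows by scaling. ■

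### 4.2. Perturbations That Are Small on Average

The *influence* of a random positive vector $\rho$ is $\max_y\mathbf E|\rho_y-1|$. A perturbation of small influence may multiply some coordinates by huge or tiny factors, provided that each coordinate is rarely affected in this way. The next lemma restores a few expectations after such a perturbation.

**Lemma 8** *Let $d\ge1$, and let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $d$. There is $c\in\Delta_n$ with the following properties.*

*(a) $\|g\circ x\|_1\le d\,\|g\|_1\|x\|_c$ for all $g\in V$ and $x\in\mathbb R^n$.*

*(b) If $\|\rho-\mathbf 1\|_c\le1/(2d)$, there is $z$ with $\|z\|_\infty\le2d\|\rho-\mathbf 1\|_c$ and $g\cdot(\rho\circ(\mathbf 1+z))=g\cdot\mathbf 1$ for all $g\in V$.*

**Proof** Assume $V\ne\{0\}$. Take an Auerbach basis of $(V,\|\cdot\|_1)$, and let $c$ be the average of the entrywise absolute values of its elements. Then $|g_y|\le d\|g\|_1c_y$, which gives (a).

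In (b), part (a) gives $\|g\circ\rho\|_1\ge\|g\|_1/2$. Therefore $g\circ\rho\mapsto g\cdot(\mathbf 1-\rho)$ is a well-defined linear functional of norm at most $2d\|\rho-\mathbf 1\|_c$ on a subspace of $(\mathbb R^n,\|\cdot\|_1)$. Let $z$ represent a Hahn–Banach extension. ■

We now show that perturbations of small influence cannot always leave $Q$ by a wide margin. The proof is a walk that keeps its tight constraints, as in Beck and Fiala (1981).

**Lemma 9** *Let $p_0\in Q$ be positive, let $W$ be a subspace of dimension at most $2\tau$, and let $0<\gamma\le1$. There is no random pair $(\rho,b)$, with $\rho$ positive and $b\in\Delta_n$, such that $\rho$ has influence at most $\gamma/(512r^2)$ and every outcome satisfies*
$$\|\zeta-\mathbf 1\|_b\le\gamma\ \Longrightarrow\ p_0\circ\rho\circ\zeta\notin Q\cap(p_0+W^\perp).$$

**Proof** Suppose such a pair exists. Put $\epsilon=\gamma/(512r^2)$ and $\bar b=\mathbf Eb$. For $j=0,\dots,r$, we construct a positive point $p_j=p_0\circ\pi_j\in Q\cap(p_0+W^\perp)$ that has at least $j$ independent tight vectors and satisfies
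$$\|\pi_j-\mathbf 1\|_{\bar b}\le64jr\epsilon .$$
The case $j=r$ contradicts (1). Start with $\pi_0=\mathbf 1$.

Given $p_j$ with $j<r$, let $U$ be spanned by $W$ and the vectors tight at $p_j$. Apply Lemma 8 to $V=\{g\circ p_j:g\in U\}$ with $d=3r$, obtaining $c$. Note that $\|\pi_j\|_{\bar b}\le2$. By Markov's inequality, each of the following fails with probability at most $1/4$:
$$\|\rho-\mathbf 1\|_c\le4\epsilon,\qquad \|\pi_j\circ(\rho-\mathbf 1)\|_{\bar b}\le8\epsilon,\qquad \|\pi_j-\mathbf 1\|_b\le256jr\epsilon .$$
Fix an outcome satisfying all three. Lemma 8(b) gives $z$ with $\|z\|_\infty\le24r\epsilon<1$ such that the positive vector
$$p^+=p_j\circ\rho\circ(\mathbf 1+z)$$
lies in $p_j+U^\perp$. We have $p^+=p_0\circ\rho\circ\zeta$ for $\zeta=\pi_j\circ(\mathbf 1+z)$, and
$$\|\zeta-\mathbf 1\|_b\le2\|\pi_j-\mathbf 1\|_b+24r\epsilon\le512r^2\epsilon=\gamma .$$
Since $p^+\in p_0+W^\perp$, it follows that $p^+\notin Q$.

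Let $p_{j+1}$ be the last point of $Q$ on the segment from $p_j$ to $p^+$. All vectors tight at $p_j$ remain tight along the whole segment. Some $h\in H$ is tight at $p_{j+1}$ and has $h\cdot p^+<0$, so it is independent of them. Finally,
$$\|\pi_{j+1}-\pi_j\|_{\bar b}\le\big\|\pi_j\circ\big(\rho\circ(\mathbf 1+z)-\mathbf 1\big)\big\|_{\bar b}\le16\epsilon+48r\epsilon\le64r\epsilon .$$
This completes the induction. ■

The last step removes the margin. This is what makes Theorem 3 independent of $\eta$. Put
$$\lambda=8+\ln n,\qquad M=\lceil2^{35}r^8\lambda^3\rceil .$$

**Lemma 10** *For every positive $q\in Q$ there is a subspace $W$ of dimension at most $2\tau$ with the following property. No random positive vector $\rho$ of influence at most $1/M$ satisfies $q\circ\rho\in(q+W^\perp)\setminus Q$ in every outcome.*

**Proof** Rescale so that $q=\mathbf 1$. Take $W$ from Lemma 7, and let $\mathcal A=\mathbf 1+W^\perp$. Suppose that such a $\rho$ exists.

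For each outcome, choose $h\in H$ with $h\cdot\rho<0$, and choose $e\in h+W$ minimizing $\|e\circ\rho\|_1$. We have $e\ne0$, since otherwise $h\cdot\rho=h\cdot\mathbf 1\ge0$. Put $\beta=e\circ\rho/\|e\circ\rho\|_1$. For $p\in\mathcal A$ we have $h\cdot(p-\rho)=e\cdot(p-\rho)$. Consequently,
$$\beta\cdot(u-\mathbf 1)\le0\ \Longrightarrow\ \rho\circ u\notin Q\cap\mathcal A.\tag{2}$$

We will choose a number $\gamma\in(0,1]$, a positive $p_0\in Q\cap\mathcal A$, a new distribution on the outcomes, and a positive vector $\rho'$ for each outcome. They will have two properties. First, $\rho'$ has influence at most $\gamma/(512r^2)$. Second, $u=p_0\circ\rho'/\rho$ always satisfies
$$\|u\|_\infty\le2,\qquad\beta\cdot(u-\mathbf 1)\le-2\gamma.\tag{3}$$
This suffices. Indeed, let $b_y=|\beta_y|$. If $\|\zeta-\mathbf 1\|_b\le\gamma$, then (3) gives $\beta\cdot(u\circ\zeta-\mathbf 1)\le0$. By (2), the pair $(\rho',b)$ then contradicts Lemma 9.

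Let $\theta=1/(32r^2\sqrt{2M\lambda})$. The choice of $M$ ensures that
$$8\lambda/M\le\theta/(512r^2).\tag{4}$$
For each outcome, let $B=\{y:\rho_y>2\}$ and $b(B)=\sum_{y\in B}|\beta_y|$.

*Case 1: $b(B)\ge\theta$ with probability at least $1/2$.* Condition on this event. Take $p_0=\mathbf 1$ and $\gamma=\theta/4$. Let $u_y=1-\frac12\operatorname{sign}(\beta_y)$ on $B$, let $u_y=1$ elsewhere, and put $\rho'=\rho\circ u$. Then (3) holds. Also $|\rho'_y-1|\le2|\rho_y-1|$, so $\rho'$ has influence at most $4/M$. By (4), this is at most $\gamma/(512r^2)$.

*Case 2: $b(B)<\theta$ with probability at least $1/2$.* Take $c$ from Lemma 8 for $W$, with $d=2r$. The event $\|\rho-\mathbf 1\|_c>1/(8r)$ has probability at most $8r/M\le1/4$. Condition on
$$b(B)<\theta\quad\text{and}\quad\|\rho-\mathbf 1\|_c\le1/(8r),$$
which has probability at least $1/4$.

For each remaining outcome, $\|\beta-w\|_1\ge1/2$ for all $w\in W$. This is clear if $\|w\|_1>2$. Otherwise, the minimality of $e$ and Lemma 8(a) give
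$$\|\beta-w\|_1\ge\|\beta-w\circ\rho\|_1-\|w\circ(\rho-\mathbf 1)\|_1\ge1-\tfrac12 .$$
By duality there is $x\in W^\perp$ with $\|x\|_\infty\le1$ and $\beta\cdot x\ge1/2$. Let $\rho'_y=\min(\rho_y,2)$. The variable $|\rho'_y-1|$ lies in $[0,1]$ and has conditional mean at most $4/M$.

Draw $M$ independent outcomes, indexed by $i$. Since $\exp(a)\le1+1.75a$ on $[0,1]$, each $y$ satisfies $\mathbf E\exp(\sum_i|\rho'_{iy}-1|)\le\exp(7)$. By Markov's inequality and a union bound, we can fix a sample with
$$\sum_{i=1}^M|\rho'_{iy}-1|\le\lambda\qquad\forall y.\tag{5}$$

Now let $X=\sum_i\sigma_ix_i$ with independent uniform signs $\sigma_i$. By Hoeffding's inequality, $\|X\|_\infty>\sqrt{2M\lambda}$ has probability at most $2n\exp(-\lambda)<1/8$. For each $i$, we have $\beta_i\cdot X\le-1/2$ with probability at least $1/4$: it suffices that $\sigma_i=-1$ and that the other terms have a nonpositive sum. We can therefore fix signs such that
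$$\|X\|_\infty\le\sqrt{2M\lambda},\qquad I=\{i:\beta_i\cdot X\le-1/2\}\text{ has }|I|\ge M/8 .$$

Take $p_0=\mathbf 1+8\theta X$. It is positive, and it lies in $Q\cap\mathcal A$ by Lemma 7. Take $\gamma=\theta$, and use the uniform distribution on $I$. By (5) and (4), the influence of $\rho'$ is at most $8\lambda/M\le\gamma/(512r^2)$. The vector $u$ equals $p_0$ outside $B$ and has entries in $(0,2]$. Hence
$$\beta\cdot(u-\mathbf 1)\le\beta\cdot(p_0-\mathbf 1)+2b(B)\le-4\theta+2\theta,$$
which proves (3). ■

## 5. Construction of the Code

We first treat a known prior. Let $P\subset\Delta^\circ$ be finite, and let $\mu$ be a distribution with support $P$. Put $P_s=\{p\in P:t(p)=s\}$ and $m_s=\mu(P_s)$. Indices $s$ with $m_s=0$ are ignored. In Section 5.1 we assume that $m_s\le1/2$ for all $s$.

### 5.1. Gaining Information About the Bayes Prediction

Set
$$\epsilon=\frac1{8M},\qquad g_0=\frac{\epsilon}{64r}.$$
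Since $r\le n$, we have $1/g_0=O(r^9\log^3n)\le n^{O(1)}$.

A *probe* is a pair $(N,Z)$. Here $N(p)=\|Ap\|_1$ is a norm given by a matrix $A$ with at most $3n$ rows. The function $Z(p)$ is the leaf reached in a query tree of depth at most $2r(1+\lceil\log_2(2r/g_0)\rceil)=O(r\log n)$.

For a distribution $\nu$ on $P$, write $\nu(f)=\sum_p\nu(p)f(p)$. Let $\nu_s$ be the restriction of $\nu$ to $P_s$, divided by $m_s$, so that $\nu=\sum_sm_s\nu_s$. Define
$$\operatorname{gain}(\nu;N,Z)=\frac1{\nu(N)}\sum_{s,z}m_s\big|\nu_s(N\mathbf 1_{Z=z})-\nu(N\mathbf 1_{Z=z})\big| .$$
If $p$ is drawn with probability proportional to $\nu(p)N(p)$, this is the $\ell_1$ distance between the law of $(t(p),Z(p))$ and the product of $m=(m_s)$ with the law of $Z(p)$.

**Lemma 11** *For every distribution $\nu$ on $P$, some probe has gain greater than $g_0$.*

**Proof** It suffices to find a seminorm $N$ with at most $2r$ rows, $\nu(N)>0$, and gain greater than $g_0$. Adding a sufficiently small multiple of $\|p\|_1$ then makes $N$ a norm.

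Put $q=\sum_p\nu(p)p$ and $q_s=\sum_p\nu_s(p)p$. We may assume that
$$\sum_sm_s|q_{s,y}-q_y|\le\epsilon q_y\qquad\forall y.\tag{6}$$
Indeed, if (6) fails for $y$, then $N(p)=|p_y|$ and a constant $Z$ have gain greater than $\epsilon$.

Let $t$ be optimal for $q$, and let $Q$ be its cone. Take $W$ from Lemma 10, and enlarge it to contain $\mathbf 1$. Its dimension is at most $2r$. Call $s$ *matched* if there is a function $\xi:P_s\to[-\epsilon,\epsilon]$ with
$$\tilde q_s:=\sum_{p\in P_s}\nu_s(p)(1+\xi(p))\,p\ \in\ q+W^\perp .$$
Such a $\tilde q_s$ is nonzero because $\mathbf 1\in W$, so it is positive. If $s\ne t$, it lies outside $Q$, because $(\ell_s-\ell_t)\cdot p<0$ on $P_s$.

Suppose the matched indices other than $t$ have total $m$-mass at least $1/4$. Draw $s$ from $m$ conditioned on this set, and let $\rho=\tilde q_s/q$. By (6) and $\sum_sm_sq_s=q$, its influence is at most $4(\epsilon+\epsilon)=1/M$. This contradicts Lemma 10. Since $m_t\le1/2$, the unmatched indices must therefore have mass at least $1/4$.

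For unmatched $s$, the possible vectors $\tilde q_s$ form a compact convex set disjoint from $q+W^\perp$. Separation gives $w_s\in W$ with
$$w_s\cdot q>w_s\cdot q_s+\epsilon\,\nu_s(|w_s\cdot p|).$$
This forces $\nu(|w_s\cdot p|)>0$, and we scale so that $\nu(|w_s\cdot p|)=1$. The function $F_s(p)=w_s\cdot p+\epsilon|w_s\cdot p|$ then satisfies
$$\nu(F_s)-\nu_s(F_s)>\epsilon.\tag{7}$$

Consider the functions $p\mapsto w\cdot p$, for $w\in W$, as a subspace of $L^1(\nu)$. Let $g_1,\dots,g_d\in W$ represent an Auerbach basis, where $1\le d\le2r$. Put
$$N(p)=\sum_i|g_i\cdot p|,\qquad v(p)=(g_i\cdot p)_{i\le d}\big/N(p)\quad\text{when }N(p)>0.$$
Then $\nu(N)=d$. The tree $Z$ first queries the signs of the $g_i\cdot p$, after which $N(p)$ is a known linear form. It then locates each $|v_i(p)|$ in an interval of length at most $g_0/d$ by binary search. The vectors $v(p)$ that reach a given leaf have $\ell_1$ diameter at most $g_0$.

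On the support of $\nu$, we have $w_s\cdot p=\sum_ia_i\,g_i\cdot p$ with $|a_i|\le1$. Thus $F_s$ vanishes where $N$ does. Elsewhere, $F_s/N$ is a function of $v$ that is bounded by $2$ and is $2$-Lipschitz in $\ell_1$. Replacing $v(p)$ by one representative for each leaf in (7) gives
$$\epsilon<2\sum_z\big|\nu_s(N\mathbf 1_{Z=z})-\nu(N\mathbf 1_{Z=z})\big|+2g_0\big(d+\nu_s(N)\big).$$
Multiply by $m_s$ and sum over unmatched $s$ to obtain
$$\epsilon/4\le2d\operatorname{gain}(\nu;N,Z)+4g_0d .$$
Since $4g_0d\le\epsilon/8$, the gain is at least $\epsilon/(32r)>g_0$. ■

To use a probe, we must arrange for the posterior of $p$ to be proportional to $\nu N$. We do so by selecting the probe at random, with probabilities that depend on $p$. The next lemma, proved in Appendix C, implements this selection with queries.

**Lemma 12** *Let $a_1,\dots,a_m\in\mathbb R^n$ and $0<\delta\le1/2$. There is a randomized procedure that makes $O(\log^2(2m)\log^2(1/\delta))$ queries and returns an index. Whenever $\sum_j|a_j\cdot p|>0$, the law of this index is within total variation distance $3\delta$ of the law proportional to $|a_j\cdot p|$.*

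**Lemma 13** *There is a deterministic query tree of depth $O(r\log^4n)$ whose leaf has mutual information at least $g_0^2/8$ nats with $t(p)$ when $p\sim\mu$.*

**Proof** For a fixed probe, the gain is continuous in $\nu$. By Lemma 11 and compactness, there are finitely many probes $(N_i,Z_i)$ and a continuous partition of unity $(\phi_i)$ on the simplex of distributions $\nu$ such that
$$\phi_i(\nu)>0\ \Longrightarrow\ \operatorname{gain}(\nu;N_i,Z_i)>g_0 .$$
Let $N^\nu=\sum_i\phi_i(\nu)N_i$. Map $\nu$ to the distribution proportional to $\mu(p)/N^\nu(p)$. This map is continuous, so Brouwer's theorem gives a fixed point $\nu$. For this $\nu$,
$$\mu(p)\ \propto\ \nu(p)N^\nu(p).\tag{8}$$
This self-consistent normalization plays a role like that of Forster's (2002) transform in point location.

Let $\delta$ be a sufficiently small constant multiple of $g_0$. Apply Theorem 2 to the nonzero terms of $N^\nu$. This gives $N'=\sum_i\phi_i'N_i$, within a factor $1\pm\delta$ of $N^\nu$, with $n^{O(1)}$ nonzero terms. Each of these terms has gain greater than $g_0$ at $\nu$.

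Stack the rows defining the norms $\phi_i'N_i$. Sample a row by Lemma 12, and let $i$ be the index of the norm it belongs to. Then run $Z_i$ and output $Y=(i,Z_i(p))$. This takes $O(\log^4n+r\log n)$ queries.

With exact sampling, the joint law of $(p,i)$ would be $\mu(p)\phi_i'N_i(p)/N'(p)$. By (8), the actual law is therefore within $O(\delta)$, in $\ell_1$, of the law proportional to
$$\nu(p)\,\phi_i'\,N_i(p).$$
Under this last law, $p$ given $i$ is distributed proportionally to $\nu N_i$. Averaging the gains over $i$ shows that under it,
$$\big\|\operatorname{law}(t(p),Y)-m\otimes\operatorname{law}(Y)\big\|_1>g_0 .$$
The left side is $2$-Lipschitz in the law of $(p,i)$, so it is at least $g_0/2$ under the actual law. Under the actual law, $t(p)$ has distribution $m$. Pinsker's inequality now gives $I(t(p);Y)\ge g_0^2/8$.

The internal randomness of the procedure is independent of $p$, and $Y$ is determined by that randomness and the query answers. Hence some fixed value of the randomness gives a tree whose leaf carries at least this much information. ■

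### 5.2. Proof of Theorem 3

*A known prior.* Let $\mu$ be any distribution on a finite set $P\subset\Delta^\circ$. Proceed in rounds. If some prediction has posterior probability greater than $1/2$ of being $t(p)$, stop and return it. Otherwise, run the tree of Lemma 13 for the current posterior. Allow $K=\lceil16g_0^{-2}\ln k\rceil$ rounds, and return an arbitrary prediction if the procedure has not stopped.

The entropy of $t(p)$ is at most $\ln k$. The chain rule for mutual information gives
$$\ln k\ \ge\ K\cdot\mathbf P(\text{not stopped})\cdot g_0^2/8 .$$
So the procedure stops with probability at least $1/2$, and it returns $t(p)$ with probability at least $1/4$. Its depth is at most
$$d_0=O(Kr\log^4n)=O(\tau^{19}\log^{10}n\log k),$$
independently of $P$ and $\mu$.

*All inputs.* Trees have only finitely many input-output behaviours on $P$. By the minimax theorem, there is a random tree of depth $d_0$ that succeeds with probability at least $1/4$ on each $p\in P$.

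We pass to a limit by compactness, as Kane et al. (2018) do for deterministic trees. Replace zero queries by $\mathbf 1$, pad the trees to be complete, and normalize each query to have $\|a\|_\infty=1$. These trees form a compact metric space. Let $p_1,p_2,\dots$ be dense in $\Delta^\circ$, and let $\Lambda_j$ be the law of a random tree that works for $\{p_1,\dots,p_j\}$. Let $\Lambda$ be a weak limit along a subsequence.

Say that $T$ *strictly fails* on $p\in\Delta^\circ$ if $p$ reaches a prediction other than $t(p)$, with all query values on its path nonzero. This is an open condition on $(T,p)$. By the portmanteau theorem, it has $\Lambda$-probability at most $3/4$ at each $p_j$. By Fatou's lemma, this probability is lower semicontinuous in $p$. It is therefore at most $3/4$ throughout $\Delta^\circ$.

*Ties and amplification.* Let $\theta=\min\{1/2,\ \eta/(2\max_{y,t}\ell_{yt})\}$, and draw $\xi$ uniformly from $\Delta_n$. For $p\in\Delta_n$, put $p'=(1-\theta)p+\theta\xi$. A query to $p'$ is a query to $p$, since
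$$a\cdot p'=\big((1-\theta)a+\theta(a\cdot\xi)\mathbf 1\big)\cdot p .$$
Independently draw $J=\lceil\log_{4/3}(1/\delta)\rceil$ trees from $\Lambda$. The code runs them on $p'$. It then selects the best of their outputs using $J-1$ queries of the form $(\ell_s-\ell_t)\cdot p'$.

Fix $p$. Almost surely, $p'\in\Delta^\circ$ and no query in the drawn trees vanishes at $p'$. With probability at least $1-\delta$, one of the trees returns $t(p')$. This prediction strictly wins every comparison with a different prediction, so every compatible leaf of the code returns it. Its regret at $p$ is at most $\frac{\theta}{1-\theta}\max_{y,t}\ell_{yt}\le\eta$. The length is at most $J(d_0+1)$. ■

## 6. Conclusion and Future Directions

The rank of a loss matrix gives a sufficient number of binary problems, but it can be exponentially too large. For random sequential codes, the number needed is determined by the tie dimension and $\log k$, up to a fixed polynomial and factors logarithmic in $n$. In this sense, binary reductions attain the feasible subspace bound for every loss, including losses on which every convex calibrated surrogate is far from it.

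The main quantitative question is the true exponent of $\tau$; we know of no obstruction to a bound of $\tau\operatorname{polylog}(nk)$. It would also be useful to construct the codes efficiently and to obtain regret transfer bounds with good constants. Finally, Theorem 6 concerns a fixed surrogate. It leaves open whether randomly chosen convex surrogates can match random sequential codes.

## Appendix A. Proof of Theorem 4

**Proof** We use finitely many test distributions, and take $\eta$ smaller than every nonzero regret that occurs at them. Following the edge $+1$ on ties leads to a compatible leaf. This leaf must therefore be optimal with probability at least $2/3$ at each test distribution. Let $d$ be the length of the code.

First, include for each $t$ a distribution at which $t$ is uniquely optimal. Some deterministic tree is correct on at least $2k/3$ of these. Hence $d\ge\log_2k-1$.

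For the second bound, we may assume $d<\tau$. We use a chain of faces with widely separated scales, an idea from Grigoriev et al. (1996). Let $q$ be a positive distribution attaining $\tau$, and let $S$ be its set of optimal predictions. Choose $t\in S$ such that $\ell_t$ is a vertex of $\operatorname{conv}\{\ell_s:s\in S\}$. The cone
$$C=\{x:(\ell_s-\ell_t)\cdot x\ge0\ \ \forall s\in S\}$$
has nonempty interior, and its lineality space has codimension $\tau$. It therefore has faces $F_0\subsetneq\dots\subsetneq F_\tau=C$. For $i\ge1$, choose $x_i$ in the relative interior of $F_i$. One of the defining vectors $h_i=\ell_s-\ell_t$ vanishes on $F_{i-1}$ and has $h_i\cdot x_i>0$.

Let $K=12\cdot2^\tau r^2$. Choose $u_i$ independently and uniformly from $\{(i-1)K+1,\dots,iK\}$. For $\sigma\in\{\pm1\}^\tau$, define
$$p(u,\sigma)=q+\sum_{i=1}^\tau\sigma_i\theta^{u_i}x_i .$$
Fix $\theta\in(0,r^{-2})$ small enough that the following hold for all $u$:

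- All these vectors are positive.
- If all signs are $+1$, then $t$ is uniquely optimal. This holds because the perturbation is small and lies in the interior of $C$.
- If only $\sigma_i$ is $-1$, then $t$ is not optimal. This holds because the term $-\theta^{u_i}h_i\cdot x_i$ dominates $h_i\cdot p(u,\sigma)$.

Add the normalizations of these vectors to the test distributions. Normalizing changes neither query signs nor optimality.

Fix a tree. A query value $a\cdot p(u,\sigma)$ is a sum of $r$ terms whose magnitudes do not depend on $\sigma$. Two given nonzero terms have a magnitude ratio in $[1/r,r]$ with probability at most $1/K$ over $u$. By a union bound, with probability at least $11/12$ this happens for no pair at any node. In that case each query either vanishes identically or takes the sign of its largest term. It thus depends on at most one $\sigma_i$.

The path for the all-positive sign vector then depends on at most $d$ signs. Flipping any other single sign leads to the same leaf, and this leaf is wrong on at least one of the two inputs. Averaging over the tree, $u$, and a uniformly chosen sign to flip gives
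$$\tfrac13+\tfrac13\ \ge\ 1-\tfrac1{12}-\tfrac d\tau .$$
Hence $d\ge\tau/4$. ■

## Appendix B. Proof of Theorem 6

**Proof** Let $p$ be positive. An optimal point has mass at least $1/2$, so at most one point is optimal. An optimal line has mass at least $8/9$. Two such lines would meet in a point of mass at least $7/9$. That point would have loss at most $8/9$ and would beat both lines. So at most three predictions are optimal, and $\tau\le2$.

At the uniform distribution $q$, only $\bot$ is optimal. We claim that a calibrated code or surrogate of size $d$ yields a subspace $W$ with
$$\dim W\le d,\qquad q\in W^\perp,\qquad\bot\text{ is optimal on }\Delta_n\cap W^\perp.\tag{9}$$
For a code, take a path compatible with $q$. Let $W$ be spanned by the vectors $a_v-(a_v\cdot q)\mathbf 1$ on this path. Every $p\in\Delta_n\cap W^\perp$ is compatible with the same leaf.

For a surrogate, this is the flat argument of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). Extend each $\psi_y$ by $+\infty$ outside $\mathcal C$. These functions have the same domain. By Fenchel duality (Rockafellar, 1970, Theorem 16.4), there are $z_y\in\mathbb R^d$ with
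$$\sum_yz_y=0,\qquad\inf_u\sum_y\psi_y(u)=-\sum_y\psi_y^*(z_y).$$
Along a minimizing sequence for $q$, each nonnegative gap $\psi_y(u)-z_y\cdot u+\psi_y^*(z_y)$ tends to zero. The sequence is therefore minimizing for every $p\in\Delta_n$ with $\sum_yp_yz_y=0$. It is eventually decoded to $\bot$. So the row space of the matrix $(z_1,\dots,z_n)$ satisfies (9).

Now suppose (9) holds, and write $d=\dim W$. Every $p\in\Delta_n\cap W^\perp$ gives each line $S$ mass less than $0.9$. By linear programming duality, there is $w_S\in W$ with $w_S\ge\mathbf 1_S-0.9\cdot\mathbf 1$ entrywise. In particular, $d\ge1$. Write $\operatorname{av}$ for the average over all points, and $\operatorname{av}_S$ for the average over $S$. Since $\operatorname{av}w_S=0$ and $w_S\ge-\mathbf 1$, we have $\operatorname{av}|w_S|\le2$.

Take an Auerbach basis $g_1,\dots,g_d$ of $W$ for the norm $\operatorname{av}|\cdot|$. The coefficients of each $w_S$ are at most $2$ in absolute value. At most a $1/40$ fraction of the points have $\sum_i|g_i|>40d$. Let a tilde denote setting a function to zero at these points. For a uniformly random line $S$,
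$$\mathbf E_S\big[\operatorname{av}_S\tilde w_S-\operatorname{av}\tilde w_S\big]\ \ge\ \frac1{10}\cdot\frac{39}{40}-\frac1{40}\ >\ \frac1{15}.$$

Two distinct random points of a random line form a uniformly random pair of distinct points. The values of any function at them thus have nonpositive covariance. Therefore
$$\operatorname{Var}_S(\operatorname{av}_S\tilde g_i)\le\operatorname{av}(\tilde g_i^2)/m\le40d/m .$$
Expanding $\tilde w_S$ in the $\tilde g_i$ now gives $1/15\le2d\sqrt{40d/m}$. Hence $d^3\ge m/36000$, and $d\ge n^{1/6}/34$. ■

## Appendix C. Proof of Lemma 12

**Proof** We adapt the exponential scaling used in streaming algorithms (Andoni, 2017; Jayaram and Woodruff, 2018). Draw independent standard exponential variables $E_j$. Put
$$y_j=\frac{a_j\cdot p}{E_j},\qquad S=\sum_j|a_j\cdot p|,\qquad J=\operatorname{argmax}_j|y_j| .$$
The index $J$ has exactly the desired law, and $S/|y_J|$ is standard exponential. It suffices to find $J$ with probability at least $1-3\delta$.

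Let $\theta=S/\ln(1/\delta)$. Then $|y_J|\ge\theta$ with probability $1-\delta$. The variables $X_j=\min(y_j^2/\theta^2,1)$ are independent, and
$$\mathbf EX_j\le\int_0^1\frac{|a_j\cdot p|}{\theta\sqrt u}\,du=\frac{2|a_j\cdot p|}{\theta}.$$
Thus $\mathbf E\exp(\sum_jX_j)\le\delta^{-4}$, and $\sum_jX_j\le K:=5\ln(1/\delta)$ with probability at least $1-\delta$. When both events hold, $y_j^2/y_J^2\le X_j$ for all $j$, so $\sum_jy_j^2\le Ky_J^2$. Fix exponentials for which this is true.

Let $b=\lceil\log_2(2m)\rceil$ and $\kappa=1/(32Kb)$. In one trial, draw independent symmetric $\xi_j\in\{-1,0,1\}$, each nonzero with probability $\kappa$. Starting from $[m]$, repeatedly split the current set into two fixed halves. Keep the half with the larger value of $|\sum\xi_jy_j|$. This takes at most $3b$ queries and ends at one index.

At most $2b$ halves occur on the route to $J$. For each of them, Chebyshev's inequality shows that the sum over its indices other than $J$ has magnitude at least $|y_J|/2$ with probability at most $4\kappa K$. With probability at least $3/4$, this happens for none of them. Independently, $\xi_J\ne0$ with probability $\kappa$. When both hold, the trial returns $J$.

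Run $\lceil2\kappa^{-1}\ln(1/\delta)\rceil$ trials, and use comparisons to return the resulting index with the largest $|y_j|$. This misses $J$ with conditional probability at most $\delta$. The total failure probability is at most $3\delta$, and the number of queries is $O(b^2\log^2(1/\delta))$. ■
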